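# The Point-Mass Bias of Projection Estimators of Scatter by Three-Point Alternation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maronna, Stahel and Yohai introduced projection estimators of multivariate scatter. For a quantile of the absolute values as the scale, they found the exact bias at a centered elliptical distribution contaminated by a point mass. Their derivation rests on a long uniqueness proof. We give a short proof, in every dimension $p\ge2$, which uses only that an affine function with three weakly alternating signs is zero. The same argument proves their uniqueness theorem for monotone scales at a spherical distribution contaminated along a line through the origin, provided the projected scales are positive and continuous in the direction. Without continuity that theorem is false as printed; we give a counterexample and describe all solutions in the exceptional case. The bias formula needs no change. The breakdown bound and the general bias bound are also included.

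*AMS subject classification:* 62H12, 62F35, 41A50.

*Key words and phrases:* robust estimation, projection estimator, maximum bias, Chebyshev alternation.

## 1. Introduction

A few outliers can ruin the sample covariance matrix. The M-estimators of Maronna [5] resist them, but only up to a fraction that decreases with the dimension. Rousseeuw's [7] minimum volume ellipsoid does not have this defect, yet Yohai and Maronna [10] found that its bias can be very large.

Maronna, Stahel and Yohai [6] proposed transforming the data so that a robust scale of the projections varies as little as possible with the direction. They bounded the breakdown point of the resulting estimator from below. Tyler [9] later studied finite sample breakdown for projection based statistics. We take as the main theorem of [6] its exact, dimension-free formula for the bias under point-mass contamination (Theorem 3.3 there), together with the uniqueness theorem that supports it (Theorem 2.5 there).

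The proof in [6], the only one we know, begins in the plane. It describes a candidate by an angle and two axis lengths, eliminates the angle by an improvement argument, establishes an ordering of the contact points, and compares two hypothetical solutions. The result is then lifted to higher dimensions. Finally, the bias is found by locating contact points in a figure and comparing two systems of equations.

Here the problem is written as a system of inequalities linear in the scatter matrix. In the variable $t=u_1^2$, a candidate with the expected symmetry becomes a straight line. If this line touches its two bounds alternately at three points, one computation shows that the candidate is optimal and that no other matrix is. The bias formula then follows from four values of a ratio, without the general uniqueness theorem.

Several ingredients have earlier sources. Planar sections through the contaminated axis, the three contact points, and comparison with a multiple of the identity all occur in [6]. The alternation argument is the classical one of Chebyshev approximation; see Cheney [3]. When the projected scale is a norm, the estimator is a Banach–Mazur distance ellipsoid. Such ellipsoids were characterized through contact points by Ader [1] and by Grundbacher and Kobos [4]. The closest work in method is that of Babev, Ivanov and Nikolov [2], who obtain uniqueness in the plane from a four-point alternation on the circle. Ryabogin and Zvavitch [8] use symmetry to reduce the distance problem for a body of revolution to one variable. No result from these sources is assumed below.

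Section 2 contains the alternation lemma and the uniqueness theorem, with the correction it requires. Section 3 treats breakdown and bias. The proofs are collected in the Appendix.

## 2. Definitions and Uniqueness

Let $X$ be a random vector in $\mathbb R^p$, $p\ge2$. Let $s$ be a functional of univariate distributions with values in $[0,\infty)$ and $s(aR)=|a|s(R)$. As in [6], put
$$g_2(X)=\sup_{\|u\|=1}s(u^TX),\qquad g_3(X)=\inf_{\|u\|=1}s(u^TX).$$

**Definition 2.1.** Suppose that
$$0<g_3(X)\le g_2(X)<\infty. \tag{1}$$
The *projection estimator* $V(X)$ is the set of matrices $(A^TA)^{-1}$ for which the nonsingular matrix $A$ minimizes $g_2(AX)/g_3(AX)$ subject to $g_3(AX)=1$.

Condition (1) is the existence condition of [6]. We replace the definition by the following inequalities for a symmetric matrix $V$ and a number $\kappa>0$:
$$\kappa\,s(u^TX)^2\le u^TVu\le s(u^TX)^2\qquad\text{for all }u. \tag{2}$$

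**Lemma 2.1.** *Under (1) there is a largest $\kappa=\kappa^*$ for which (2) has a solution, and $V(X)$ is the set of solutions for $\kappa^*$. Their eigenvalues lie in $[\,g_3(X)^4/g_2(X)^2,\ g_2(X)^2\,]$.*

It is immediate from (2) that $V(CX)=CV(X)C^T$ for nonsingular $C$.

Call $s$ *monotone* if $s(R)\le s(R')$ whenever $|R|$ is stochastically no larger than $|R'|$. For the rest of this section, $s$ is monotone and
$$X\sim(1-\varepsilon)F+\varepsilon H,$$
where $F$ is spherical about $0$ and $H$ is concentrated on the line spanned by $e=(1,0,\dots,0)^T$. We also assume $g_3(X)>0$.

Let $Z\sim F$ and $Te\sim H$. Let $R_t$ equal $|Z_1|$ with probability $1-\varepsilon$ and $\sqrt t\,|T|$ with probability $\varepsilon$, the choice being independent of $Z$ and $T$. For a unit vector $u$ with $u_1^2=t$, the variable $|u^TX|$ is distributed as $R_t$. Hence
$$s(u^TX)^2=f(u_1^2),\qquad\text{where } f(t)=s(R_t)^2,\quad 0\le t\le1.$$

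For $t\le t'$ we have $R_t\le R_{t'}$, and also $R_{t'}\le\sqrt{t'/t}\,R_t$ if $t>0$. Thus $f$ is nondecreasing on $[0,1]$ and $f(t)/t$ is nonincreasing on $(0,1]$. In particular, (1) holds and $f$ is continuous on $(0,1]$.

Let $f_+$ be the continuous function on $[0,1]$ that agrees with $f$ for $t>0$. Then $f\le f_+$, with equality except possibly at $0$. Since $u^TVu$ is continuous in $u$, (2) is equivalent to
$$\kappa f_+(u_1^2)\le u^TVu\le f(u_1^2)\qquad\text{for }\|u\|=1. \tag{3}$$

**Definition 2.2.** An affine function $\ell$ *fits at level* $\kappa$ if $\kappa f_+\le\ell\le f$ on $[0,1]$. It *alternates* if, in addition, there are $t_1<t_2<t_3$ such that $\ell$ meets one of these two bounds at $t_1$ and $t_3$, and the other at $t_2$.

**Lemma 2.2.** *If $\ell$ fits at a positive level and alternates, then $V(X)$ consists of the single matrix*
$$V_\ell=\operatorname{diag}(\ell(1),\ell(0),\dots,\ell(0)).$$

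This lemma suffices for the bias formula. It also leads to the general uniqueness theorem.

**Theorem 2.3.** *Let $s$ be monotone, let $X$ be as above, and assume $g_3(X)>0$. Every element of $V(X)$ has the form $\operatorname{diag}(v_1,v_2,\dots,v_2)$. There is only one element unless*
$$\kappa^*=f(0)/f_+(0)<1. \tag{4}$$
*In particular, the estimator is unique if $f$ is continuous at $0$. If (4) holds, then $v_2=f(0)$, and $v_1$ ranges over the compact interval of values for which $tv_1+(1-t)f(0)$ fits at level $\kappa^*$.*

*Remark 2.1.* Theorem 2.5 of [6] asserts uniqueness without the exception (4), but the exception cannot be dropped. The scale
$$s(R)=P(R\ne0)\operatorname{med}|R|$$
is equivariant and monotone. Take $F$ standard normal and $0<\varepsilon<1/2$. Define $a>0$ by $(1-\varepsilon)P(|Z_1|\le a)+\varepsilon=1/2$, and let $H$ be the point mass at $ae$.

Every $R_t$ has median $a$, so $f(t)=a^2$ for $t>0$, while $f(0)=(1-\varepsilon)^2a^2$. Taking $u\perp e$ in (3) gives $\kappa^*\le(1-\varepsilon)^2$. This level is attained by $\operatorname{diag}(v,f(0),\dots,f(0))$ for every $v\in[f(0),a^2]$.

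The step that fails in [6] is the inference that an upper and a lower contact at the same angle force the two bounds to coincide. For quantile scales $f$ is continuous, so the difficulty does not arise.

## 3. Breakdown and Asymptotic Bias

Let $X\sim F_\varepsilon=(1-\varepsilon)F+\varepsilon H$, with $s$, $F$ and $H$ now arbitrary. The *breakdown point* $\varepsilon^*(V,F)$ is the supremum of those $\varepsilon$ for which $V(X)$ stays in one compact set of positive definite matrices as $H$ varies. The *uniform breakdown point* $\delta^*(s,F)$ is the supremum of those $\varepsilon$ for which $s(u^TX)$ is bounded away from $0$ and $\infty$, uniformly in $H$ and in unit vectors $u$.

The next three theorems are those of [6] with the same numbers.

**Theorem 3.1.** $\varepsilon^*(V,F)\ge\delta^*(s,F)$.

From now on $s(R)=\inf\{r:P(|R|\le r)\ge\alpha\}$, and $F$ is a nonsingular elliptical distribution centered at $0$. Put
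$$\alpha_0=\frac{\alpha-\varepsilon}{1-\varepsilon},\qquad \alpha_1=\frac{\alpha}{1-\varepsilon}.$$
We assume $0<\varepsilon<\min(\alpha,1-\alpha)$ and $F(\{0\})<\alpha_0$. These conditions make the quantiles below positive and finite.

For $Y\sim F$, the function $s(u^TY)^2$ is a positive definite quadratic form $u^TV_0u$. Hence $V(Y)=\{V_0\}$ by Lemma 2.1. Let $G$ be the distribution function of $|Z_1|$, where $Z=V_0^{-1/2}Y$ is the standardized spherical vector, and put
$$b_0=G^{-1}(\alpha_0)^2,\qquad b_1=G^{-1}(\alpha_1)^2.$$
Writing $\gamma$ for the ratio of the largest to the smallest eigenvalue, the *bias* is
$$b(F,F_\varepsilon)=\sup_{V\in V(X)}\gamma\bigl(V_0^{-1/2}VV_0^{-1/2}\bigr).$$

**Theorem 3.2.** *Under these assumptions, $b(F,F_\varepsilon)\le(b_1/b_0)^2$ for every $H$.*

**Theorem 3.3.** *Under the same assumptions, let $H$ be the point mass at $x_0$, and let $c=x_0^TV_0^{-1}x_0$. Then $V(X)$ is a single matrix, and*
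$$b(F,F_\varepsilon)=
\begin{cases}
1,& c\le b_0,\\[2pt]
c/b_0,& b_0\le c\le b_1,\\[2pt]
1+\dfrac{c(b_1-b_0)}{b_0b_1},& b_1\le c\le2b_1,\\[8pt]
\dfrac{b_1(c-b_0)}{b_0(c-b_1)},& c\ge2b_1.
\end{cases}$$
*The maximum over $x_0$ is $2b_1/b_0-1$, and it is attained at $c=2b_1$.*

## Appendix: Proofs

*Proof of Lemma 2.1.* Write $g_i=g_i(X)$. The matrix $g_3^2I$ satisfies (2) with $\kappa_0=g_3^2/g_2^2$. The pairs $(V,\kappa)$ that satisfy (2) with $\kappa\ge\kappa_0$ form a closed set, on which
$$\kappa\le1,\qquad \kappa_0g_3^2I\le V\le g_2^2I.$$
This set is compact, which gives both $\kappa^*$ and the eigenvalue bounds.

For $V=(A^TA)^{-1}$, the substitution $u=A^Tv$ turns (2) into $g_3(AX)\ge1$ and $g_2(AX)\le\kappa^{-1/2}$. Thus maximizing $\kappa$ means minimizing $g_2(AX)$ subject to $g_3(AX)\ge1$. A minimizer has $g_3(AX)=1$, since otherwise $A$ could be scaled down. This is Definition 2.1. ∎

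*Proof of Lemma 2.2.* Let $\kappa$ be the level of $\ell$. For unit $u$ we have $u^TV_\ell u=\ell(u_1^2)$, so $V_\ell$ satisfies (3) and $\kappa\le\kappa^*$. Any $V\in V(X)$ therefore satisfies (3) at level $\kappa$ as well.

Put $D=V-V_\ell$. Then $u^TDu\le0$ where $\ell$ meets the upper bound, and $u^TDu\ge0$ where it meets the lower one. Replacing $D$ by $-D$ if necessary, we have, for unit $u$,
$$u^TDu\ge0\ \text{ if }u_1^2\in\{t_1,t_3\},\qquad u^TDu\le0\ \text{ if }u_1^2=t_2.$$
Take any unit vector $w\perp e$, and let $u=\sqrt t\,e\pm\sqrt{1-t}\,w$. Then
$$u^TDu=m(t)\pm2\sqrt{t(1-t)}\;e^TDw,\qquad m(t)=t\,e^TDe+(1-t)\,w^TDw.$$
Since both signs are allowed,
$$m(t_1)\ge0,\qquad m(t_2)\le-2\sqrt{t_2(1-t_2)}\,|e^TDw|,\qquad m(t_3)\ge0.$$
As $m$ is affine and $0\le t_1<t_2<t_3\le1$, this forces $m\equiv0$ and $e^TDw=0$. So $e^TDe=w^TDw=e^TDw=0$ for every $w\perp e$, and $D=0$. ∎

*Proof of Theorem 2.3.* Taking $u\perp e$ in (3) shows that $\kappa^*\le f(0)/f_+(0)$.

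Suppose first that (4) fails. By compactness, choose an affine $\ell$ that fits at the largest possible level $\kappa$. The constant $f(0)$ fits at level $f(0)/f(1)$, and $V_\ell$ satisfies (3), so $0<\kappa\le\kappa^*$. By Lemma 2.2 it suffices to show that $\ell$ alternates.

If $\kappa=1$, the two bounds coincide and any three points will do. If $\kappa<1$, then $\kappa f_+<f$ everywhere; at $t=0$ this uses the failure of (4). The contact sets
$$P=\{\ell=f\},\qquad Q=\{\ell=\kappa f_+\}$$
are then disjoint. They are also compact, because $f-\ell$ and $\ell-\kappa f_+$ are nonnegative and lower semicontinuous.

If $\ell$ does not alternate, one of these sets is empty or lies entirely to the left of the other. Hence some affine $h$ is negative on $P$ and positive on $Q$. Now $f-\ell$ is bounded away from zero on the compact set $\{h\ge0\}$, and so is $\ell-\kappa f_+$ on $\{h\le0\}$. For small $\delta>0$ it follows that
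$$\kappa f_+<\ell+\delta h<f\qquad\text{on }[0,1].$$
By continuity of $f_+$, the line $\ell+\delta h$ fits at a level above $\kappa$, a contradiction.

Suppose now that (4) holds, and let $V\in V(X)$. By (3), every unit $u$ satisfies $u^TVu\ge\kappa^*f_+(0)=f(0)$, with equality when $u\perp e$. Thus $V-f(0)I$ is positive semidefinite and annihilates $e^\perp$, so $V=\operatorname{diag}(v_1,f(0),\dots,f(0))$. For such a matrix, (3) says exactly that $tv_1+(1-t)f(0)$ fits at level $\kappa^*$. ∎

*Proof of Theorem 3.1.* If $0<s_1\le s(u^TX)\le s_2<\infty$ for all $H$ and all unit $u$, then Lemma 2.1 confines the eigenvalues of every solution to $[s_1^4/s_2^2,\ s_2^2]$. ∎

*Proof of Theorem 3.2.* By equivariance, take $F$ spherical with $V_0=I$. For unit $u$,
$$(1-\varepsilon)G(r)\le P(|u^TX|\le r)\le(1-\varepsilon)G(r)+\varepsilon,$$
so $b_0\le s(u^TX)^2\le b_1$. By Lemma 2.1, the eigenvalues lie in $[b_0^2/b_1,\ b_1]$. ∎

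*Proof of Theorem 3.3.* By equivariance, take $F$ spherical, $V_0=I$ and $x_0=\sqrt c\,e$. The quantile scale is monotone, and
$$P(R_t\le r)=(1-\varepsilon)G(r)+\varepsilon\,\mathbf 1\{\sqrt{ct}\le r\}.$$
For $r\ge0$, this is at least $\alpha$ exactly when $r^2\ge b_1$ or $r^2\ge\max(b_0,ct)$. Therefore
$$f(t)=f_+(t)=\min\{b_1,\max(b_0,ct)\}.$$

If $c\le b_0$ or $b_0=b_1$, then $f\equiv b_0$ and $V(X)=\{b_0I\}$, in agreement with the formula. If $b_0<c<b_1$, replacing $b_1$ by $c$ leaves $f$ unchanged and turns the third line of the formula into the second. We may thus assume $b_0<b_1\le c$.

Put $d=1/b_0-1/b_1$. For $\beta>0$, consider the ratio of the line $1+\beta ct$ to $f(t)$, written in the variable $x=ct$:
$$\rho(x)=\frac{1+\beta x}{\min\{b_1,\max(b_0,x)\}},\qquad 0\le x\le c.$$
It is monotone between consecutive points of $0,b_0,b_1,c$, so its extremes occur among them. At these points,

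| $x$ | $0$ | $b_0$ | $b_1$ | $c$ |
|---|---|---|---|---|
| $\rho(x)-1/b_1$ | $d$ | $d+\beta$ | $\beta$ | $\beta c/b_1$ |

- If $c\le2b_1$, take $\beta=d$. The entries are $d,\ 2d,\ d,\ dc/b_1$, and the last lies in $[d,2d]$. So $\rho$ attains its minimum, maximum and minimum at $0,b_0,b_1$.
- If $c\ge2b_1$, take $\beta=db_1/(c-b_1)\le d$. The entries are $d,\ d+\beta,\ \beta,\ d+\beta$, and the first lies in $[\beta,d+\beta]$. So $\rho$ attains its maximum, minimum and maximum at $b_0,b_1,c$.

In both cases $\ell(t)=(1+\beta ct)/\max\rho$ fits at level $\min\rho/\max\rho$ and alternates. By Lemma 2.2, $V(X)=\{V_\ell\}$ and
$$b(F,F_\varepsilon)=\ell(1)/\ell(0)=1+\beta c.$$
The two values of $\beta$ give the last two lines of the formula.

Finally, the formula is nondecreasing for $c\le2b_1$ and nonincreasing for $c\ge2b_1$. Its value at $2b_1$ is $2b_1/b_0-1$. ∎
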